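# Power Runaway in Over-the-Air MoE Training: An SNR Lower Bound and an Exact Threshold for Binary Lookup Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an over-the-air Mixture of Experts (MoE), a wireless channel adds up the experts' logits, and the experts are trained on the noisy sum. The convergence theory of AirMoE (Kou, Lei, Zhu and Yang) takes the noise level to be bounded. However, its power control makes the noise proportional to the logits, and training responds to noise by enlarging the logits. We analyze this feedback for cross-entropy training on a finite input set, with a frozen router and gradients that treat the receive scaling as a constant. First, below an explicit signal-to-noise ratio (SNR), no expert architecture has a stationary point whose output Jacobian has full row rank. Second, for two classes without ties, zero-initialized lookup-table experts and connected routing, we find the exact critical SNR under any truncated fading law. Above it, stochastic gradient descent (SGD) converges almost surely. At or below it, the logits, the noise and the loss all tend to infinity. Third, if the experts are interpolating linear heads and each serves a noiselessly labeled pixel, SGD diverges at every finite SNR. As the SNR grows, its long-run average error then approaches the nearest-neighbor error, which can be almost twice the Bayes error. Differentiating through the power control removes this gap.

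## I. Introduction

Over-the-air computing lets a cloud server fuse the outputs of many wireless experts in one transmission. AirMoE [1] builds an MoE on this idea and trains it with the channel in the forward pass. Its analysis concludes that SGD approaches a stationary point of the noise-smoothed loss at any noise power. A worse channel only slows training and enlarges a bias term.

That conclusion needs a positive lower bound $\rho_{\min}$ on the receive scaling, which Assumption 2 of [1] infers from the truncation of weak channels. But the receive scaling is also inversely proportional to the energy of the experts' outputs, and training changes that energy. Channel noise pulls the average prediction toward the uniform distribution, so the gradient asks for larger logits. Power control then scales the larger logits down for transmission, and the receiver amplifies the noise when it scales them back up.

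We ask how far the convergence guarantee extends once this loop is included. In the simplest case, a single binary pixel, the answer is that **training converges if and only if the channel flips the decision less often than the label itself is flipped.** Cleaner data therefore require a better channel.

All results concern the model of Section III: finitely many inputs, a frozen router and cross-entropy loss. Our contributions are as follows.

- **An SNR lower bound for arbitrary experts.** Below an SNR determined by the label noise, no stationary point has a full-row-rank output Jacobian. Under a margin condition on noiseless labels, the mean gradient has a tight positive lower bound at every SNR (Theorem 1).
- **An exact threshold.** For binary lookup experts started at zero, with connected routing and no tied labels, we prove almost sure convergence above a critical SNR and divergence at or below it (Theorem 2). With equal weights, all experts active and no fading, this threshold meets the lower bound.
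- **An error floor that survives at high SNR.** For interpolating linear experts that each serve a noiselessly labeled pixel, the long-run average error is within $O(\mathrm{SNR}^{-1/2})$ of the nearest-neighbor error (Theorem 3). On the same instances, the full gradient comes within $O(\mathrm{SNR}^{-1/2}\log \mathrm{SNR})$ of the Bayes error (Theorem 4).

Section II discusses earlier work, and Section III sets up the model. Section IV states the results, Section V works out examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Over-the-Air MoE and Learning

The closest work is [1], whose channel model and power control we adopt. Other over-the-air MoE designs [2], [3] optimize transmission for inference with fixed experts, so the loop above does not arise. In over-the-air federated learning [4], [5], the transmit scaling can also depend on the signal norm. There, the noise is added to the update and has mean zero. Here, it passes through a nonlinear loss and changes the mean update.

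End-to-end transceiver learning places power normalization inside the differentiated graph [6]. Theorem 4 uses this known idea as a benchmark. To our knowledge, the lower bound, threshold and error floor that arise without it are new.

### B. Training with Parameter-Dependent Noise

Ignoring how the noise depends on the parameters is a form of performative prediction [7], [8]. The basic convergence results there require strong convexity and weak dependence, and divergence is known to be possible otherwise. Cross-entropy is not uniformly strongly convex, so those results do not locate our threshold.

A label-noise threshold was recently found for straight-through training of a sign network with one hidden unit [9]. It points the other way: that network comes to rest when the label noise is low. On separable data, noiseless gradient descent also has unbounded weights, but its loss tends to zero [10], whereas ours tends to infinity. Our treatment of separable data combines the perceptron margin argument [11] with a lower bound on the channel's error rate.

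### C. Power Control and Monotone Dynamics

Distributed power control converges when its target signal-to-interference ratios are feasible [12], [13]. We show that training binary lookup experts has the same monotone, subhomogeneous structure, with the label noise setting the targets. Our comparison argument follows ideas from [13] and [14]. Stochastic approximation with a monotone mean field was studied in [15], and our use of upper and lower limits is modeled on [16]. The proofs below do not rely on theorems from these papers.

## III. Problem Formulation

### A. Data and Experts

The input $X$ takes finitely many values $x$, with probabilities $\mu_x>0$. Each input has $n$ pixels. A *cell* $a$ is one pixel of one input. When $a$ and $x$ appear together, $x$ is the input containing $a$, and $\mu_a=\mu_x/n$.

The label $Y_a\in\{1,\dots,C\}$, with $C\ge2$, has conditional law $\eta_a$. Its *label noise* is $\varepsilon_a=1-\max_i\eta_{a,i}$. The cell is *clean* if $\varepsilon_a=0$.

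The router is frozen. It sends $x$ to a set $S_x$ of $K$ out of $N$ experts, with weights $\beta_{xj}>0$ summing to one. Every expert serves some input. Expert $j\in S_x$ outputs logits $y_{aj}(\Theta)\in\mathbb R^C$, differentiable in the parameters $\Theta$. The fused logits and the experts' root-mean-square amplitudes are given by

$$
\hat y_a=\sum_{j\in S_x}\beta_{xj}y_{aj},\qquad
A_j^2=\frac{1}{\Pr(j\in S_X)}\sum_{a:\,j\in S_x}\mu_a\|y_{aj}\|^2. \tag{1}
$$

### B. Communication Model

Let $\gamma_j$ be the channel coefficients, $P_0$ the power budget and $\sigma_c^2$ the receiver noise power. AirMoE uses the largest feasible receive scaling,

$$
\rho_x=\min_{j\in S_x}\frac{P_0|\gamma_j|^2}{\beta_{xj}^2\,nA_j^2}.
$$

Write $\Gamma=2P_0/(n\sigma_c^2)$ for the per-pixel SNR. The cloud obtains

$$
r_a=\hat y_a+s_xZ_a,\qquad
s_x=\frac{\sigma_c}{\sqrt{2\rho_x}}=\frac1{\sqrt\Gamma}\max_{j\in S_x}\frac{\beta_{xj}A_j}{|\gamma_j|}, \tag{2}
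$$

where the $Z_a\sim\mathcal N(0,I_C)$ are independent.

We read the expected output energy in [1] as an average over the inputs that an expert serves. For a single input, this is the same as normalizing each image by its own energy.

### C. Training Rule and Performance Measures

Let $\operatorname{sm}$ denote softmax, $e_i$ the $i$-th basis vector, and $J_a=\partial\hat y_a/\partial\Theta$. Backpropagating the cross-entropy from the received logits gives

$$
\Theta_{t+1}=\Theta_t-\alpha_tg_t,\qquad
g_t=\frac1n\sum_{a\in X_t}J_a^\top\big(\operatorname{sm}(r_a)-e_{Y_a}\big). \tag{3}
$$

The mean gradient is

$$
\mathcal G(\Theta)=\sum_a\mu_aJ_a^\top(p_a-\eta_a),\qquad p_a=\mathbb E\operatorname{sm}(r_a). \tag{4}
$$

We call $\Theta$ *stationary* if $\mathcal G(\Theta)=0$. The expected noisy loss is $\bar{\mathcal L}(\Theta)=-\sum_a\mu_a\mathbb E\log\operatorname{sm}(r_a)_{Y_a}$.

**Remark 1.** The main text of [1] gives no formula for its gradient. The constants in its Lemmas 1 and 2 are those of (3), since they involve the Jacobian of $\hat y$ and no derivative of $\rho$. Our negative results concern this rule, and we make no claim about the simulation code of [1].

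Let $q_a$ be the law of the decision $\arg\max_i r_{a,i}$. The pixel error, the Bayes error and the nearest-neighbor error are

$$
R(\Theta)=\sum_a\mu_a\big(1-\langle\eta_a,q_a\rangle\big),\qquad
R^*=\sum_a\mu_a\varepsilon_a,\qquad
R_{\rm NN}=\sum_a\mu_a\big(1-\|\eta_a\|^2\big).
$$

The last is the error made by drawing each prediction at random from $\eta_a$. It satisfies $R^*\le R_{\rm NN}\le2R^*$ [17].

As in Theorem 2 of [1], we average over time using the stepsizes as weights:

$$
\tau_T=\sum_{t<T}\alpha_t,\qquad \bar R_T=\frac1{\tau_T}\sum_{t<T}\alpha_tR(\Theta_t).
$$

We say that training *runs away* if $A_j(\Theta_t)\to\infty$ for every $j$. In that case $\rho_x\to0$ for every fixed channel realization.

## IV. Theoretical Limits under Power Control

### A. Assumptions

The following two assumptions hold throughout.

**Assumption 1 (Truncated fading).** The channel vector has any fixed law with $|\gamma_j|^2\ge\gamma_{\rm th}>0$ and $\mathbb E|\gamma_j|^2\le1$. The data, channel and receiver noise are mutually independent and are drawn afresh at each step.

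**Assumption 2 (Stepsizes).** The initial point and the stepsizes are deterministic, with $\alpha_t>0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

Some results use one of three nested classes of experts.

- *Linear* experts have $y_{aj}=W_j\phi_{aj}$, with fixed features $\phi_{aj}$ and $\Theta=(W_j)_j$.
- They are *interpolating* if each expert's features are linearly independent across the cells it serves.
- *Lookup* experts have one-hot features, so that $\Theta=(y_{aj})_{a,j}$.

All three classes satisfy the smoothness and bounded-Jacobian conditions of [1].

### B. An SNR Lower Bound for Arbitrary Experts

Let $\Phi$ be the standard normal distribution function, and put

$$
\Gamma_0=\sum_a\mu_a\big[\Phi^{-1}(1-\varepsilon_a)\big]_+^2 .
$$

This is infinite if any cell is clean. Let $J$ stack the Jacobians $J_a$, and let $\sigma_{\min}(J)=\min_{\|v\|=1}\|J^\top v\|$.

**Theorem 1 (Obstruction to stationarity).** *Consider any differentiable experts and any $\Theta$. Let the noise levels be those of (2), or any larger finite ones.*

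*(i) If $K^2\Gamma<\Gamma_0$, then $\|\mathcal G(\Theta)\|\ge c\,\sigma_{\min}(J)$, where $c>0$ depends only on the data law and on $K^2\Gamma$.*

*(ii) Suppose all cells are clean, and some unit vector $V$ satisfies $(J_aV)_{Y_a}-(J_aV)_i\ge\delta>0$ for all $a$ and all $i\ne Y_a$. Then*

$$
\|\mathcal G(\Theta)\|\ge\delta\,\Phi(-K\sqrt\Gamma).
$$

*Proof.* See Appendix B.

These bounds are pointwise in $\Theta$, so no choice of stepsize or preconditioner avoids them. A different feasible receive scaling does not help either, because it only increases the noise. Section V shows that the threshold in (i) and the constant in (ii) are tight.

**Corollary 1 (Separable data).** *For linear experts satisfying the hypothesis of Theorem 1(ii), rule (3) gives $\liminf_T\bar{\mathcal L}(\Theta_T)/\tau_T>0$ almost surely, at every finite SNR.*

### C. Main Result: The Exact Threshold

Consider lookup experts with $C=2$ and $\Theta_1=0$. In each cell, name the classes so that class 1 is the more likely one. Rule (3) preserves the form

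$$
y_{aj}=\frac{\beta_{xj}\,z_a}{2\|\beta_x\|^2}\,(1,-1),\qquad z_a=\hat y_{a,1}-\hat y_{a,2}. \tag{5}
$$

Hence $s_x=s_x(z,\gamma)$. Vector inequalities below are coordinatewise. For $z>0$, the channel flips the decision in cell $a$ with probability

$$
F_a(z;\Gamma)=\mathbb E_\gamma\,\Phi\Big(-\frac{z_a}{\sqrt2\,s_x(z,\gamma)}\Big).
$$

This probability is unchanged when $z$ is multiplied by a positive number. It depends only on how power is shared among the cells. Define

$$
\Gamma_c=\inf\big\{\Gamma>0:\ \text{some }z>0\text{ has }F_a(z;\Gamma)\le\varepsilon_a\text{ for all }a\big\}. \tag{6}
$$

Since $F_a$ is positive and tends to zero as $\Gamma\to\infty$, the value $\Gamma_c$ is finite exactly when no cell is clean.

Call the routing *connected* if the graph that joins two inputs whenever they share an expert is connected. Distinct components have separate parameters and noise levels.

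**Theorem 2 (Critical SNR).** *Consider lookup experts with $C=2$, $\Theta_1=0$, connected routing and $\varepsilon_a<1/2$ for all $a$, trained by (3).*

*(i) If $\Gamma>\Gamma_c$, then almost surely $\Theta_t$ converges to a deterministic stationary point, and the receive scalings stay bounded away from zero.*

*(ii) If $\Gamma\le\Gamma_c$, then almost surely $z_{t,a}\to\infty$ for every $a$, training runs away, and $\bar{\mathcal L}(\Theta_t)\to\infty$.*

*Proof.* See Appendix C.

For this class, Theorem 2 settles when the bound $\rho\ge\rho_{\min}>0$ used in [1] holds along the training path. Above $\Gamma_c$ it holds automatically, with a path-dependent constant. At or below $\Gamma_c$ it fails, even though every channel passes the truncation test.

### D. The Nearest-Neighbor Error Floor

Large logits need not cause wrong decisions. The next theorem shows that here they do, for any number of classes.

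**Theorem 3 (Error under runaway).** *Consider interpolating linear experts trained by (3) from any initial point. The following hold almost surely.*

*(i) If every expert serves a clean cell, then $\liminf_TA_j(\Theta_T)/\tau_T>0$ for all $j$. Thus training runs away at every finite SNR.*

*(ii) If training runs away, then*

$$
\limsup_{T\to\infty}|\bar R_T-R_{\rm NN}|\le c\,\Gamma^{-1/2},
$$

*where $c$ depends on the instance but not on $\Gamma$.*

*(iii) If training runs away and the experts are lookup experts, then $\liminf_T\bar R_T\ge R_{\rm NN}$.*

*Proof.* See Appendix D.

A clean cell never reaches its target probability of one, so it keeps raising the noise level for all cells that share its experts. The received softmax eventually becomes almost one-hot. An ambiguous cell can then match its label law only by letting the channel randomize its decision, and this produces the error $R_{\rm NN}$.

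**Remark 2 (Weight decay).** Small weight decay leaves the floor nearly intact. Fix $\Gamma$, and take lookup experts that each serve a clean cell. Every solution of $\mathcal G(\Theta)+\omega\Theta=0$ with $\omega>0$ has $A_j=\Omega(1/\omega)$ and $R(\Theta)\ge R_{\rm NN}-O(\omega)$. Appendix D gives the proof.

### E. Removing the Floor

Let $d_a=\operatorname{sm}(r_a)-e_{Y_a}$. Differentiating through (2) gives the full gradient

$$
\tilde g_t=g_t+\zeta_t\,\partial s_{X_t}(\Theta_t),\qquad
\zeta_t=\frac1n\sum_{a\in X_t}\langle Z_a,d_a\rangle. \tag{7}
$$

Here $\partial s_x$ is a subgradient in $\Theta$, taken to be zero when $s_x=0$.

The cloud does not observe $Z_a$, but $s_xZ_a=r_a-\sum_j\beta_{xj}y_{aj}$. It can therefore compute $\zeta_t$ if each active client digitally reports the single number $\sum_{a\in X_t}\langle y_{aj},d_a\rangle$. Only a client attaining the maximum in (2) needs to apply the correction.

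**Theorem 4 (Full gradient).** *For linear experts and any $\Gamma>0$, the loss $\bar{\mathcal L}$ is convex and attains its minimum. SGD with (7) satisfies*

$$
\sum_t\alpha_t\big(\bar{\mathcal L}(\Theta_t)-\min\bar{\mathcal L}\big)<\infty\quad\text{almost surely.}
$$

*If the experts are interpolating and $\Gamma\ge2$, then almost surely*

$$
\limsup_T\bar R_T\le R^*+\sqrt{\frac{C\,(2+\gamma_{\rm th}^{-1}\log^2\Gamma)}{\Gamma}} .
$$

*Proof.* See Appendix E.

The high-SNR floor of Theorem 3 is thus caused by the training rule. With the same channel and power budget, the full gradient approaches the Bayes error.

## V. Examples and Analyses

All examples use binary lookup experts with $N=K$ and input-independent weights $\beta$. Training starts at zero.

### A. The Threshold in Closed Form

Define

$$
\chi=\min_j\frac{\|\beta\|^2|\gamma_j|}{\beta_j^2},\qquad b(u)=\mathbb E\,\Phi(-\chi u),\qquad \|z\|_\mu^2=\sum_a\mu_az_a^2 .
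$$

Substituting (5) into (1) and (2) gives $F_a=b(\sqrt\Gamma\,z_a/\|z\|_\mu)$. The arguments of $b$ can be any positive numbers whose $\mu$-weighted squares sum to $\Gamma$. Hence

$$
\Gamma_c=\sum_a\mu_a\,\big[b^{-1}(\varepsilon_a)\big]^2. \tag{8}
$$

For a single cell, convergence is therefore equivalent to $b(\sqrt\Gamma)<\varepsilon$, as stated in the introduction.

*No fading.* With $|\gamma_j|=1$ and equal weights, $\chi=K$. Then $\Gamma_c=\Gamma_0/K^2$, which meets Theorem 1(i). If instead one weight tends to one, then $\chi\to1$ and the threshold rises by a factor of $K^2$.

*Rayleigh fading.* Take equal weights and independent gains $|\gamma_j|^2=\gamma_{\rm th}+(1-\gamma_{\rm th})\mathrm{Exp}(1)$. As $\gamma_{\rm th}\to0$, the law of $\chi^2$ tends to an exponential with mean $K$. Then $b(u)\to\frac12\big(1-\sqrt{Ku^2/(2+Ku^2)}\big)$, and

$$
\Gamma_c\to\frac1K\sum_a\mu_a\frac{(1-2\varepsilon_a)^2}{2\varepsilon_a(1-\varepsilon_a)} .
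$$

**Table I. Critical SNR for $K=1$ and a common label noise $\varepsilon$**

| $\varepsilon$ | No fading | Rayleigh, $\gamma_{\rm th}\to0$ |
|---|---|---|
| 0.1 | 2.2 dB | 5.5 dB |
| 0.01 | 7.3 dB | 16.9 dB |
| 0.001 | 9.8 dB | 27.0 dB |
| 0 | $\infty$ | $\infty$ |

### B. A Two-Pixel Error Floor

Take one input with two pixels, one clean and one with label noise $0.1$. Then $R^*=5\%$ and $R_{\rm NN}=9\%$.

With a noiseless channel, the error of rule (3) is eventually exactly $5\%$, by Step 1 of Appendix C. At every finite SNR, however large, its long-run average error is at least $9\%$. Replacing $0.1$ by $\varepsilon$ gives the ratio $R_{\rm NN}/R^*=2(1-\varepsilon)$.

### C. Speed of Runaway

For a single cell with $\Gamma\le\Gamma_c$, the drift in (10) below converges as $z\to\infty$. Hence

$$
z_T/\tau_T\to2\|\beta\|^2\big(b(\sqrt\Gamma)-\varepsilon\big)\quad\text{almost surely.}
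$$

The speed is proportional to the excess of channel errors over label errors. At high SNR, runaway can therefore be too slow to notice in a finite experiment.

For a clean cell with equal weights and no fading, $\|\mathcal G\|\to\sqrt{2/K}\,\Phi(-K\sqrt\Gamma)$. The unit vector with blocks $(1,-1)/\sqrt{2K}$ has margin $\delta=\sqrt{2/K}$. So Theorem 1(ii) is tight.

## VI. Conclusion

When the gradient treats the receive scaling as a constant, the convergence guarantee of AirMoE cannot hold at all SNRs under its own power control. We proved an SNR lower bound for stationary points with full-row-rank Jacobian, and found the exact threshold for binary lookup experts started at zero. For interpolating linear experts, runaway replaces the Bayes error by the nearest-neighbor error in the high-SNR limit. One extra scalar per active client removes this loss.

Our results on training paths cover plain SGD with linear experts and a frozen router. The exact threshold for more than two classes or for general features remains open, as does the behavior of adaptive optimizers.

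## Appendix A: Three Lemmas

Let $\varsigma(u)=1/(1+e^{-u})$ and $f(z,s)=\mathbb E\,\varsigma(z+sZ)$, where $Z\sim\mathcal N(0,1)$ and $s\ge0$.

**Lemma 1.** *The function $f$ is Lipschitz, is increasing in $z$, and satisfies $|f(z,s)-\frac12|\le|z|\min\{\frac14,\frac1s\}$. For $z>0$, it is nonincreasing in $s$. For $z,s>0$, the map $\lambda\mapsto f(\lambda z,\lambda s)$ is strictly increasing on $(0,\infty)$, with limit $\Phi(z/s)$.*

*Proof.* The first two claims follow from $0<\varsigma'\le\frac14$. Next, $f(\cdot,s)$ is the distribution function of the sum of $sZ$ and an independent logistic variable. That sum is symmetric and has density at most $\min\{\frac14,\frac1s\}$, which gives the bound.

For $z,s>0$, put $U=z+sZ$. Differentiation and Gaussian integration by parts give

$$
\partial_sf=s\,\mathbb E\varsigma''(U),\qquad \partial_\lambda f(\lambda z,\lambda s)=\mathbb E[U\varsigma'(\lambda U)].
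$$

Both $-\varsigma''(u)$ and $u\varsigma'(\lambda u)$ are odd, and both are positive for $u>0$. The density of $U$ is larger at $u>0$ than at $-u$. So the first derivative is negative and the second is positive. The limit follows by dominated convergence. ∎

**Lemma 2.** *For fixed $\Gamma$, there is $c>0$ such that $\bar{\mathcal L}(\Theta)\ge c\max_jA_j$ for all $\Theta$.*

*Proof.* Let $j$ attain $A=\max_jA_j$, and fix a cell $a$ that it serves. With probability at least $\frac12$ we have $|\gamma_j|^2\le2$, and then $s_x\ge c_1A$. By (1), $\|\hat y_a\|\le c_2A$. Here $c_1,c_2>0$ do not depend on $\Theta$.

For any $i\ne Y_a$, the loss at $a$ is at least $(r_{a,i}-r_{a,Y_a})_+$. Hence

$$
\bar{\mathcal L}\ge\tfrac12\mu_a\sqrt2\,A\;\mathbb E(c_1Z-c_2)_+ .\qquad∎
$$

We repeatedly use the fact that $\sum_t\alpha_t\xi_t$ converges almost surely when the $\xi_t$ are bounded martingale differences. This holds because its partial sums form an $L^2$-bounded martingale.

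**Lemma 3.** *Let $u_{t+1}=u_t+\alpha_t(k_t+\xi_t)$, where $k_t$ is bounded and $\sum_t\alpha_t\xi_t$ converges. Suppose that for some $\delta>0$ and all large $t$, $u_t\le M$ implies $k_t\ge\delta$. Then $\liminf_tu_t\ge M$.*

*Proof.* Put $w_t=u_t+\sum_{l\ge t}\alpha_l\xi_l$. Then $w_t-u_t\to0$ and $w_{t+1}=w_t+\alpha_tk_t$.

Fix $M'<M$. For large $t$, $w_t\le M'$ implies $w_{t+1}\ge w_t+\alpha_t\delta$. Since $\sum_t\alpha_t=\infty$, the sequence exceeds $M'$ infinitely often. A step that takes it below $M'$ has size $O(\alpha_t)=o(1)$, and it then increases until it exceeds $M'$ again. Thus $\liminf_tw_t\ge M'$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Define $\nu_a\ge0$ by $\nu_a^2=\mathbb E_\gamma[\|\hat y_a\|^2/s_x^2]$, with the convention $0/0=0$. By (2),

$$
\frac{\|\hat y_a\|}{s_x}\le\sqrt\Gamma\sum_{j\in S_x}\frac{|\gamma_j|\,\|y_{aj}\|}{A_j}.
$$

Square this, apply Cauchy–Schwarz, and use (1) and $\mathbb E|\gamma_j|^2\le1$. This gives

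$$
\sum_a\mu_a\nu_a^2\le K\Gamma\sum_j\Pr(j\in S_X)=K^2\Gamma .
$$

For $i'\ne i$ we have $\operatorname{sm}(r)_i\le\varsigma(r_i-r_{i'})$. Given $\gamma$, the difference $r_{a,i}-r_{a,i'}$ is Gaussian with variance $2s_x^2$ and mean at most $\sqrt2\|\hat y_a\|$. By Lemma 1, the conditional mean of $\operatorname{sm}(r_a)_i$ is at most $\Phi(\|\hat y_a\|/s_x)$. Since $u\mapsto\Phi(\sqrt u)$ is concave, we obtain

$$
\max_ip_{a,i}\le\Phi(\nu_a),\qquad\sum_a\mu_a\nu_a^2\le K^2\Gamma. \tag{9}
$$

*(i)* Consider the continuous function $\max_a\mu_a\big(1-\varepsilon_a-\Phi(\nu_a)\big)$ on the compact set $\{\nu\ge0:\sum_a\mu_a\nu_a^2\le K^2\Gamma\}$. A nonpositive value would force $\sum_a\mu_a\nu_a^2\ge\Gamma_0>K^2\Gamma$. So its minimum $c$ is positive. By (9), the stacked vector $v=(\mu_a(p_a-\eta_a))_a$ has norm at least $c$. The claim follows from $\mathcal G=J^\top v$.

*(ii)* By (4), (9) and the convexity of $u\mapsto\Phi(-\sqrt u)$,

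$$
-\langle V,\mathcal G\rangle=\sum_a\mu_a\sum_ip_{a,i}\big[(J_aV)_{Y_a}-(J_aV)_i\big]
\ge\delta\sum_a\mu_a\Phi(-\nu_a)\ge\delta\,\Phi(-K\sqrt\Gamma).
$$

*Corollary 1.* For linear experts, $J_a$ is constant and $g_t$ is bounded. Project the rows of each block of $V$ onto the span of that expert's features. This leaves every $J_aV$ unchanged, so the last inequality still holds.

Summing (3) gives $\langle V,\Theta_T\rangle\ge\delta\Phi(-K\sqrt\Gamma)\tau_T-O(1)$ almost surely. After the projection, $\langle V,\Theta\rangle$ is a linear function of the outputs $y_{aj}$, so it is $O(\max_jA_j)$. Lemma 2 completes the proof. ∎

## Appendix C: Proof of Theorem 2

In the coordinates (5), rule (3) reads $z_{t+1}=z_t+\alpha_t(h(z_t)+\xi_t)$. The $\xi_t$ are bounded martingale differences, and

$$
h_a(z)=m_a\Big[1-\varepsilon_a-\mathbb E_\gamma f\big(z_a,\sqrt2\,s_x(z,\gamma)\big)\Big],\qquad m_a=2\mu_a\|\beta_x\|^2. \tag{10}
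$$

Each $s_x(\cdot,\gamma)$ is a seminorm that is nondecreasing in every $|z_{a'}|$. By truncation, it is Lipschitz uniformly in $\gamma$. So $h$ is bounded and has a Lipschitz constant $\Lambda$. Lemma 1 gives two further properties.

- **(M)** If $0<z\le z'$ and $z_a=z'_a$, then $h_a(z)\le h_a(z')$.
- **(R)** For $z>0$, $h_a(\lambda z)$ is strictly decreasing in $\lambda>0$, with limit $m_a\big(F_a(z;\Gamma)-\varepsilon_a\big)$.

Fix a sample path on which $\sum_t\alpha_t\xi_t$ converges. Let $\underline z$ and $\overline z$ be the coordinatewise lower and upper limits of $z_t$, possibly infinite.

**Step 1: $\underline z>0$.** If $z_a\le1-2\varepsilon_a$, then Lemma 1 gives $h_a(z)\ge m_a(1-2\varepsilon_a)/4>0$, whatever the noise level. Apply Lemma 3.

**Step 2: if $v$ is finite, $0<v\le\underline z$ and $v_a=\underline z_a$, then $h_a(v)\le0$.** Suppose instead that $h_a(v)>0$, and take a small $\theta>0$. For large $t$ we have $z_t\ge v-\theta\mathbf 1>0$.

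Suppose also that $z_{t,a}\le v_a+\theta$. Define $v'$ by $v'_a=z_{t,a}$ and $v'_{a'}=v_{a'}-\theta$ for $a'\ne a$. By (M) and continuity,

$$
h_a(z_t)\ge h_a(v')\ge h_a(v)/2,
$$

provided $\theta$ is small enough. Lemma 3 then gives $\underline z_a\ge v_a+\theta$, a contradiction.

**Step 3: the coordinates of $\underline z$ are all finite or all infinite.** Otherwise, connectivity provides cells $a$ and $a'$, served by a common expert, with $\underline z_a<\infty=\underline z_{a'}$.

In Step 2, let $v_{a'}\to\infty$ with the other coordinates fixed. Then $s_x(v,\gamma)\to\infty$ for every $\gamma$. By Lemma 1, $h_a(v)\to m_a(\frac12-\varepsilon_a)>0$, which contradicts Step 2.

**Step 4: proof of (ii).** If $\underline z$ is finite, Step 2 gives $h(\underline z)\le0$. By (R), $F_a(\underline z;\Gamma)<\varepsilon_a$ for every $a$. These strict inequalities persist at a slightly smaller SNR, so $\Gamma>\Gamma_c$.

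Hence, when $\Gamma\le\Gamma_c$, Step 3 shows that every $z_{t,a}\to\infty$. Equation (5) gives runaway, and Lemma 2 gives $\bar{\mathcal L}(\Theta_t)\to\infty$.

**Step 5: boundedness when $\Gamma>\Gamma_c$.** Each $F_a$ is strictly decreasing in $\Gamma$, so some $u>0$ has $F_a(u;\Gamma)<\varepsilon_a$ for all $a$. By (R), there are $\lambda_0,\delta>0$ with $h_a(\lambda u)\le-\delta$ for all $a$ and all $\lambda\ge\lambda_0$.

For such $\lambda$ and any $0<w\le\lambda u$, first raise the coordinates other than $a$ to those of $\lambda u$, using (M). Then raise coordinate $a$, using the Lipschitz bound. This gives

$$
h_a(w)\le-\delta+\Lambda(\lambda u_a-w_a).
$$

Put $w_t=z_t+\sum_{l\ge t}\alpha_l\xi_l$, so that $w_{t+1}=w_t+\alpha_th(z_t)$. Choose $t_0$ such that, for all $t\ge t_0$, we have $w_t>0$, $\alpha_t\Lambda\le1$ and $\|h(z_t)-h(w_t)\|\le\delta$. Choose $\lambda\ge\lambda_0$ with $w_{t_0}\le\lambda u$. If $w_t\le\lambda u$, then

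$$
w_{t+1,a}\le w_{t,a}+\alpha_t\Lambda(\lambda u_a-w_{t,a})\le\lambda u_a .
$$

By induction, $\overline z\le\lambda u$.

**Step 6: proof of (i).** We now have $0<\underline z\le\overline z<\infty$ and $h(\underline z)\le0$.

We also have $h(\overline z)\ge0$, by the mirror image of Step 2. Indeed, suppose $h_a(\overline z)<0$. For small $\theta$ and large $t$, we have $0<z_t\le\overline z+\theta\mathbf 1$. By (M) and continuity, $h_a(z_t)\le h_a(\overline z)/2$ whenever $z_{t,a}\ge\overline z_a-\theta$. Lemma 3, applied to $-z_{t,a}$, gives the contradiction $\overline z_a\le\overline z_a-\theta$.

Let $\lambda=\max_a\overline z_a/\underline z_a$, attained at $a$. If $\lambda>1$, then (M) and (R) give

$$
0\le h_a(\overline z)\le h_a(\lambda\underline z)<h_a(\underline z)\le0,
$$

which is impossible. So $z_t$ converges to a positive zero of $h$.

The same comparison, applied to any two positive zeros, shows that this zero is unique. It is therefore deterministic, and it is stationary by (4). Finally, bounded amplitudes and $|\gamma_j|^2\ge\gamma_{\rm th}$ keep $\rho_x$ bounded away from zero. ∎

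## Appendix D: Proofs of Theorem 3 and Remark 2

Define the accumulated residual

$$
D_a(T)=\frac1n\sum_{t<T}\alpha_t\mathbf 1\{X_t=x\}\big(e_{Y_a}-\operatorname{sm}(r_a)\big),
$$

where each summand uses the label and received logits of step $t$. Its coordinates sum to zero. By martingale convergence, almost surely,

$$
D_a(T)=\mu_a\sum_{t<T}\alpha_t\big(\eta_a-p_a(\Theta_t)\big)+O(1). \tag{11}
$$

Rule (3) gives $W_j(T)=W_j(1)+\sum_{a:\,j\in S_x}\beta_{xj}D_a(T)\phi_{aj}^\top$. Each expert's feature Gram matrix is invertible, so $D_a(T)$ is a linear function of the change in that expert's outputs. For $j\in S_x$, therefore,

$$
\|D_a(T)\|\le c_1\big(A_j(\Theta_T)+A_j(\Theta_1)\big),\qquad A_j(\Theta)\le c_2\|\Theta\|. \tag{12}
$$

Numbered constants in this appendix do not depend on $\Gamma$.

**Part (i).** Let $a$ be a clean cell with label $i$. By (9), $1-p_{a,i}\ge\Phi(-K\sqrt{\Gamma/\mu_a})>0$ for every $\Theta$. By (11), $D_{a,i}(T)$ grows at least linearly in $\tau_T$. By (12), so does the amplitude of every expert serving $a$.

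**Part (ii).** We first compare soft and hard decisions. For any $r$,

$$
\|\operatorname{sm}(r)-e_{\arg\max r}\|_1\le2\sum_{i<i'}e^{-|r_i-r_{i'}|}.
$$

Given $\gamma$, each difference $r_{a,i}-r_{a,i'}$ has density at most $1/(2s_x)$. Hence

$$
\|p_a-q_a\|_1\le C^2\,\mathbb E_\gamma\min\{1,1/s_x\}. \tag{13}
$$

Under runaway, the right side tends to zero. Since $R-R_{\rm NN}=\sum_a\mu_a\langle\eta_a,\eta_a-q_a\rangle$, equations (11) and (13) give

$$
\bar R_T=R_{\rm NN}+\frac1{\tau_T}\sum_a\langle\eta_a,D_a(T)\rangle+o(1). \tag{14}
$$

It remains to bound the growth of $\Theta_T$. The inner product $\langle r,\operatorname{sm}(r)\rangle$ equals $\log\sum_ie^{r_i}$ minus the entropy of $\operatorname{sm}(r)$. So it is at least $\max_ir_i-\log C$. Writing $\hat y_a=r_a-s_xZ_a$, we get

$$
\langle\hat y_a,\eta_a-\operatorname{sm}(r_a)\rangle\le\log C+\sqrt2\,s_x\|Z_a\| .
$$

For linear experts $J_a\Theta=\hat y_a$, and $s_x\le c_2\|\Theta\|/\sqrt{\Gamma\gamma_{\rm th}}$. Therefore

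$$
-\langle\Theta,\mathcal G(\Theta)\rangle\le\log C+c_3\Gamma^{-1/2}\|\Theta\| .
$$

Put $U_t=\sqrt{1+\|\Theta_t\|^2}$. This function of $\Theta_t$ has Hessian at most the identity, so

$$
U_{t+1}\le U_t-\alpha_t\langle\Theta_t/U_t,g_t\rangle+\tfrac12\alpha_t^2\|g_t\|^2 .
$$

Both $g_t$ and $\Theta_t/U_t$ are bounded. Summing and using martingale convergence gives

$$
U_T\le O(1)+\sum_{t<T}\alpha_t\Big(\frac{\log C}{U_t}+c_3\Gamma^{-1/2}\Big).
$$

Under runaway $U_t\to\infty$, so $\limsup_T\|\Theta_T\|/\tau_T\le c_3\Gamma^{-1/2}$. Together with (12) and (14), this proves (ii).

**Part (iii).** We use the implication

$$
\hat y_{a,i}\le\hat y_{a,i'}\ \Longrightarrow\ p_{a,i}\le p_{a,i'} . \tag{15}
$$

To see it, hold the noise level fixed and swap the two entries of $\hat y_a$. This cannot decrease $\operatorname{sm}(r_a)_i$. By exchangeability of the noise, it changes the mean of that coordinate to $p_{a,i'}$.

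For lookup experts, $\hat y_a(T)=\hat y_a(1)+\|\beta_x\|^2D_a(T)$. Suppose $\eta_{a,i}>\eta_{a,i'}$. Whenever $\hat y_{a,i}-\hat y_{a,i'}\le0$, (15) shows that this difference has drift at least $\mu_a\|\beta_x\|^2(\eta_{a,i}-\eta_{a,i'})>0$. By Lemma 3, $D_{a,i}(T)-D_{a,i'}(T)$ is bounded below in $T$.

For any vector $v$, and any $D$ whose coordinates sum to zero,

$$
\langle v,D\rangle=\frac1C\sum_{i<i'}(v_i-v_{i'})(D_i-D_{i'}). \tag{16}
$$

So $\langle\eta_a,D_a(T)\rangle$ is bounded below, and (14) proves (iii).

**Remark 2.** The equation $\mathcal G+\omega\Theta=0$ reads $\omega y_{aj}=\mu_a\beta_{xj}(\eta_a-p_a)$. At a clean cell, (9) then gives $A_j=\Omega(1/\omega)$. By (13) and $\mathbb E|\gamma_j|\le1$, every cell has $\|p_a-q_a\|_1=O(\omega)$.

Also, $\hat y_a$ is a positive multiple of $\eta_a-p_a$. So (15) and (16) give $\langle p_a,\eta_a-p_a\rangle\ge0$. Adding $\|\eta_a-p_a\|^2$ gives $\langle\eta_a,\eta_a-p_a\rangle\ge0$. Hence $R\ge R_{\rm NN}-O(\omega)$. ∎

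## Appendix E: Proof of Theorem 4

**Convexity.** Fix $x$ and $\gamma$. Let $\Psi(y,s)$ be the expected pixel-averaged loss of the logits $y+sZ$. It is jointly convex and even in $s$, so $\partial_s\Psi\ge0$ for $s\ge0$.

For linear experts, $\hat y$ is linear in $\Theta$ and $s_x$ is a seminorm of $\Theta$. Writing primes for values at $\Theta'$, we therefore have

$$
\Psi(\hat y',s_x')-\Psi(\hat y,s_x)\ge\langle\nabla_y\Psi,\hat y'-\hat y\rangle+\partial_s\Psi\,\langle\partial s_x,\Theta'-\Theta\rangle .
$$

Since $\mathbb E[\zeta_t\mid\Theta,x,\gamma]=\partial_s\Psi$, the right side equals $\langle\mathbb E[\tilde g_t\mid\Theta,x,\gamma],\Theta'-\Theta\rangle$. Averaging over $x$ and $\gamma$ shows that $\bar{\mathcal L}$ is convex and that $\tilde g_t$ is an unbiased subgradient.

**Convergence.** The loss is a continuous function of the expert outputs, which range over a finite-dimensional subspace. By Lemma 2 it is coercive there, so a minimizer $\Theta^*$ exists.

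The vectors $g_t$, $d_a$ and $\partial s_x$ are uniformly bounded. Hence $\mathbb E\|\tilde g_t\|^2\le M^2$ for some constant $M$. Expanding $\|\Theta_{t+1}-\Theta^*\|^2$ and summing over $t$ gives

$$
\mathbb E\sum_t\alpha_t\big(\bar{\mathcal L}(\Theta_t)-\bar{\mathcal L}(\Theta^*)\big)\le\tfrac12\|\Theta_1-\Theta^*\|^2+\tfrac12M^2\sum_t\alpha_t^2 .
$$

The series has nonnegative terms and finite mean, so it is finite almost surely.

**Error bound.** Let $H$ be the $\mu$-weighted average entropy of the laws $\eta_a$. Given $r_a$, the excess error of the decision $\arg\max r_a$ is at most $\|\eta_a-\operatorname{sm}(r_a)\|_1$. Pinsker's and Jensen's inequalities give $R-R^*\le\sqrt{2(\bar{\mathcal L}-H)}$. Averaging over time yields

$$
\limsup_T\bar R_T\le R^*+\sqrt{2(\min\bar{\mathcal L}-H)} .
$$

Interpolating experts can all output $y_{aj,i}=\log(\eta_{a,i}+1/\Gamma)$. The noiseless loss of these logits is at most $H+\log(1+C/\Gamma)$. By Jensen's inequality applied to $\log\sum_ie^{r_i}$, the noise adds at most $s_x^2/2$. For $\Gamma\ge2$, we have $s_x^2\le C\log^2\Gamma/(\Gamma\gamma_{\rm th})$. Hence

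$$
2(\min\bar{\mathcal L}-H)\le\frac{C\,(2+\gamma_{\rm th}^{-1}\log^2\Gamma)}{\Gamma}.\qquad∎
$$
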